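\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[The price of sampled moment ambiguity]
{The exact price of sampled moment ambiguity in distributionally robust
shortfall risk portfolio models}
\author{Claude}
\date{Autonomous unpublished manuscript}

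\begin{abstract}
This paper determines by how much a data-driven, moment-based distributionally
robust optimization (DRO) model overstates the true risk. Each moment of order
at most $d$ is confined to an interval computed from $N$ samples. Returns are
polynomial, the loss is piecewise linear, and the support is a convex body of any
dimension. We show that the excess of the robust optimal value, multiplied by
$\min\{d,\frac12\log N\}^2$, converges in probability to a surface integral over
the kinks of the loss. Every growth rate of $d$ is covered, including $d=\infty$.
Hence no choice of $d$ reduces the excess below the order $1/\log^2N$ when a kink
is active. On a ball, the best attainable constant is $\pi^4/24$ times an energy
in the hyperbolic metric. For a single factor we find the constant for all $d$,
and it has a sharp transition at $d=\log N/(2\log(1+\sqrt2))$. Replacing the
monomials by orthonormal polynomials gives a polynomial rate.
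\end{abstract}

\maketitle

\section{Introduction}

A distributionally robust optimization (DRO) model reports a worst-case risk in
place of the true one. The difference is the price of not knowing the
distribution. For two of the three standard kinds of ambiguity sets, this price
is known to first order. A small $\phi$-divergence ball adds a multiple of the
standard deviation of the loss \cite{DGN,Lam}. A small Wasserstein ball adds a
norm of its gradient \cite{BDOW,GCK}. We find the corresponding formula for the
third kind, in which moments are estimated from data.

We use the portfolio model of Yang, Yang and Zhong \cite{YYZ}, which is built on
the shortfall risk of F\"ollmer and Schied \cite{FS}. The factor vector $\xi$ has
an unknown law $\mu_0$ on a set $S\subseteq\re^p$. The returns
$r=(r_1,\ldots,r_n)^\top$ are polynomials in $\xi$, and a portfolio $x$ in the
standard simplex $X$ earns $r_x\coloneqq x^\top r$. The loss function is
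\begin{equation}\label{eq:loss}
 l(Z)=a_0Z+b_0+\sum_{j=1}^m a_j(Z-b_j)_+,
\end{equation}
where $m\ge1$, $a_0\ge0$, $a_1,\ldots,a_m>0$ and $b_1<\cdots<b_m$. Given a level
$\lambda>\inf l$, the model is
\begin{equation}\label{eq:DRO}
 \left\{\begin{array}{rl}
 t_N\coloneqq\min\limits_{x\in X,\,t\in\re} & t\\
 \st & \sup\limits_{\mu\in\mc M}\E_\mu[l(-r_x(\xi)-t)]\le\lambda .
 \end{array}\right.
\end{equation}
The set $\mc M$ is computed from independent samples
$\xi^{(1)},\ldots,\xi^{(N)}$ of $\mu_0$, as in \cite[Section~5]{YYZ}.
Independently of the data, choose $s$ subsets of $\{1,\ldots,N\}$ of size
$\lceil N/2\rceil$. Average the monomial $\xi^\alpha$ over each subset and over
each complement. Let $\bar l_\alpha$ and $\bar u_\alpha$ be the smallest and the
largest of these $2s$ averages. Then
\begin{equation}\label{eq:ambi}
 \mc M\coloneqq\big\{\mu\in\mc P(S):\
 \bar l_\alpha\le\E_\mu[\xi^\alpha]\le\bar u_\alpha\ \ (1\le|\alpha|\le d)\big\},
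\end{equation}
where $\mc P(S)$ is the set of probability measures on $S$.

Let $t^*$ be the true optimal risk, that is, the value of \eqref{eq:DRO} with
$\{\mu_0\}$ in place of $\mc M$. Moment-SOS methods for computing values such as
$t_N$ are developed in \cite{NYZZ,YYZ}, and the experiments in \cite{YYZ} show
$t_N$ decreasing and stabilizing as $N$ grows. They leave open what $t_N$ says
about $t^*$. For fixed $d$ the set $\mc M$ does not shrink to $\mu_0$, so $d$ has
to grow with $N$. We ask how it should grow, and how accurate the model can then
be.

The closest earlier results concern the stability of the moment problem. Extremal
bounds from exact moments in one variable go back to Chebyshev and Markov
\cite{KN}; see \cite{MSV} for a recent use in DRO. Recovering a function from
noisy power moments is only logarithmically stable \cite{GHHK,Pham,Talenti}.
Matching $d$ moments gives Wasserstein error $O(1/d)$ \cite{KV}. This requires
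exponential accuracy for power moments \cite{JMSS}, but not for Chebyshev moments
\cite{MMRS}. So some logarithm is to be expected in \eqref{eq:DRO}. However, these
stability results give orders of magnitude in the worst case over classes of
distributions or test functions. They give no lower bound for a prescribed law and
loss, and they do not treat the random intervals in \eqref{eq:ambi}. These intervals
need not contain the true moments, and for large $|\alpha|$ they depend mostly on a
few extreme samples. We know of no earlier determination even of the order of
$t_N-t^*$.

\subsection*{Contribution}
Let $\rho(x)$ be the true shortfall risk of $x$, and let $X^*$ be its set of
minimizers. Put $\Lambda=\min\{d,\frac12\log N\}$. Under
Assumption~\ref{ass:main}, and if no optimal portfolio is riskless, we prove that
\begin{equation}\label{eq:main}
 \Lambda^2(t_N-t^*)\longrightarrow\frac{\pi^2}{6}\min_{x\in X^*}P(x)
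 \quad\mbox{in probability},
\end{equation}
where
\begin{equation}\label{eq:price}
 P(x)\coloneqq\frac{1}{\E_{\mu_0}[l'(-r_x-\rho(x))]}
 \sum_{j=1}^m a_j\int_{\Gamma_j(x)}
 \frac{H(\xi,\nabla r_x)^2}{|\nabla r_x|}\,f\,d\sigma .
\end{equation}
Here $f$ is the density of $\mu_0$, $\sigma$ is surface measure, and
\[
 \Gamma_j(x)\coloneqq\{\xi\in\inte S:\ -r_x(\xi)-\rho(x)=b_j,\ \nabla r_x(\xi)\ne0\}
\]
is the $j$th kink surface. The norm $H(\xi,\cdot)$ depends only on $S$ and on
$\lim d/\log N$. The results are the following.
\begin{itemize}
\item The limit \eqref{eq:main} holds in every dimension and for every growth rate
of $d$ (Theorem~\ref{thm:main}). It comes from a formula for the worst-case
expectation of an arbitrary maximum of polynomials, which needs no nondegeneracy
assumption (Theorem~\ref{thm:gap}).

\item If every optimal portfolio has a nonempty kink surface, then no choice of
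$d$, even one depending on the data, gives an error of smaller order than
$1/\log^2N$ (Corollary~\ref{cor:barrier}). The cause is the monomial basis: the
same construction in an orthonormal basis has error $O(N^{-2/(p+4)})$ in
probability (Proposition~\ref{prop:repair}).

\item We compute $H$ for balls and cubes when $d$ is small or large relative to
$\log N$ (Proposition~\ref{prop:ball}), and for a single factor in all cases
(Theorem~\ref{thm:one}). For large $d$, the geometry of Bernstein's inequality
gives way to hyperbolic geometry.
\end{itemize}

The proof finds which oscillations of a density the sampled moments can detect.
Those of frequency $\Lambda\eta$ near $\xi$ are detected if $H(\xi,\eta)<1$, and are
not detected if $H(\xi,\eta)>1$. Nearly worst-case measures concentrate on layers
parallel to the kinks, spaced just too finely to be detected.

Several ingredients are borrowed. The number $\pi^2/6$ comes from a
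Beurling--Selberg extremal function \cite{Littmann,Vaaler}. Passing from
polynomials to entire functions of exponential type is an idea of Bernstein,
developed by Ganzburg; see \cite{Gorb}. Our norm modifies the Bernstein--Markov
pseudometric \cite{BLMR} so that large coefficients are penalized. Estimating sums
of coefficients by complex suprema in a statistical problem follows \cite{PSW}.

Section~\ref{sc:pre} defines the norm $H$. Section~\ref{sc:osc} proves the
dichotomy for oscillations, and Section~\ref{sc:sample} transfers it to the set
\eqref{eq:ambi}. The limit theorems are in Section~\ref{sc:main}, explicit
constants are in Section~\ref{sc:ex}, and Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $q=\sum_\alpha q_\alpha\xi^\alpha$ for a polynomial and $\|q\|_A$ for the
supremum of $|q|$ on $A$. The Euclidean norm is $|\cdot|$, and $\sigma$ is the
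$(p-1)$-dimensional Hausdorff measure. The Chebyshev polynomials are $T_k$ and
$U_k$. Positive constants $C,c_0,c_1$ may change from line to line. A quantity is
$O(\Lambda^{-\infty})$ if it is $O(\Lambda^{-k})$ for every $k$. Set
\[
 L\coloneqq\tfrac12\log N,\qquad \Lambda\coloneqq\min\{d,L\}.
\]
The following is assumed throughout.

\begin{assumption}\label{ass:main}
The set $S$ is compact, convex and semialgebraic, with $0\in\inte S$. The law
$\mu_0$ has a density $f$ that is continuous and positive on $S$. The number
$s\ge1$ is fixed. The order $d=d_N\in\mathbb N\cup\{\infty\}$ tends to infinity,
and the limits $\beta_1\coloneqq\lim\Lambda/d$ and $\beta_2\coloneqq\lim\Lambda/L$
exist.
\end{assumption}

The limits always exist along subsequences, and $\max\{\beta_1,\beta_2\}=1$. The
ellipsoid used for the market data in \cite{YYZ} is an admissible support.

\subsection{Polynomial inequalities}
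Fix $\varrho,R>0$ with $[-\varrho,\varrho]^p\subseteq S\subseteq\{|\xi|\le R\}$.
Define
\[
 M_\alpha\coloneqq\|\xi^\alpha\|_S,\qquad
 \Omega\coloneqq\{z\in\cpx^p:\ \exists\,\xi\in S\ \mbox{with}\ |z_i|\le|\xi_i|\
 \mbox{for all}\ i\}.
\]
Cauchy's estimate on polydiscs gives
\begin{equation}\label{eq:coef}
 \max_\alpha|q_\alpha|M_\alpha\le\|q\|_\Omega\le\sum_\alpha|q_\alpha|M_\alpha .
\end{equation}
By moving points of $S$ away from the coordinate hyperplanes, one sees that
\begin{equation}\label{eq:star}
 (1-\tau)\Omega+\{z:\max_i|z_i|\le\tau\varrho\}\subseteq\Omega\qquad(0<\tau<1).
\end{equation}
In the same way, if a real ball lies in $S$, then the complex ball with the same
center and radius lies in $\Omega$. For $k\ge1$ and $\deg q\le k$, we have
\begin{align}
 \|\nabla q\|_S&\le Ck^2\|q\|_S,&\|q\|_S&\le Ck^{2p}\int_S|q|,\label{eq:markov}\\
 \|q\|_\Omega&\le C^k\|q\|_S,&\|\nabla q\|_\Omega&\le Ck\|q\|_\Omega.\label{eq:BW}
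\end{align}
The first is Markov's inequality for convex bodies \cite{Wil}. It implies the
second, because $|q|\ge\|q\|_S/2$ on a copy of $S$ scaled by $c_0/k^2$. The third is
the Bernstein--Walsh inequality. The fourth follows from Cauchy's estimate and
\eqref{eq:star} with $\tau=1/(2k)$, since
$\|g\|_\Omega\le(1-\tau)^{-\deg g}\|g\|_{(1-\tau)\Omega}$ for every polynomial $g$.
The three-term recurrence gives
\begin{equation}\label{eq:cheb}
 \|T_k(q)\|_\Omega,\ \|U_k(q)\|_\Omega\le(1+2\|q\|_\Omega)^k .
\end{equation}

By Jackson's theorem, a function in $C^\infty(\re^p)$ is within
$O(\Lambda^{-\infty})$ on $S$ of a polynomial of degree at most $\sqrt\Lambda$,
uniformly over bounded subsets of $C^\infty$. We call this polynomial a
\emph{Jackson approximant}. Its norm on $\Omega$ is at most $e^{O(\sqrt\Lambda)}$.

Let $V(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $[-1,1]$. It is
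subharmonic, and $\log|w|\le V(w)\le\log(1+2|w|)$. Call a holomorphic map $\psi$
from the unit disc to $\Omega$ a \emph{real disc} if $\psi((-1,1))\subseteq S$. For a
real polynomial with $\|q\|_S\le1$, the maximum principle on the two half-discs gives
\begin{equation}\label{eq:disc}
 V(q(\psi(\zeta)))\le\frac4\pi\log(2+2\|q\|_\Omega)\,|\operatorname{Im}\artanh\zeta| .
\end{equation}
Letting $\zeta\to0$ along the imaginary axis, we get
\begin{equation}\label{eq:disc2}
 |(q\circ\psi)'(0)|\le\frac4\pi\log(2+2\|q\|_\Omega).
\end{equation}

\subsection{The local norm}
The sampled moments control $\E_\mu[q]$ when $\deg q\le d$ and the coefficients of
$q$ are small compared with $\sqrt N=e^L$. Accordingly, define the \emph{cost}
\[
 c(q)\coloneqq\max\{\beta_1\deg q,\ \beta_2\log(2+2\|q\|_\Omega)\}.
\]
For $\xi\in\inte S$ and $v,\eta\in\re^p$, let
\begin{equation}\label{eq:H}
 \delta(\xi,v)\coloneqq\sup_q\frac{|v^\top\nabla q(\xi)|}{c(q)},\qquad
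 H(\xi,\eta)\coloneqq\sup\{\eta^\top v:\ \delta(\xi,v)\le1\},
\end{equation}
where $q$ runs over nonconstant real polynomials with $\|q\|_S\le1$. The unit ball
of $H(\xi,\cdot)$ is the closed convex hull of the vectors $\nabla q(\xi)/c(q)$.

\begin{lemma}\label{lem:cont}
The functions $\delta(\xi,\cdot)$ and $H(\xi,\cdot)$ are norms, and
$H(\xi,\eta)\le C|\eta|$. Both $\delta$ and $H$ are continuous on
$\inte S\times\re^p$.
\end{lemma}
\begin{proof}
Linear polynomials give $\delta(\xi,v)\ge c_0|v|$. If $\|q\|_S\le1$, then
$\log(2+2\|q\|_\Omega)\le Cc(q)$, by \eqref{eq:BW} if $\beta_1=1$ and by definition
if $\beta_2=1$. So \eqref{eq:disc2}, applied to small affine discs, shows that
$\delta$ is finite. Moreover, \eqref{eq:disc} gives for every real disc
\begin{equation}\label{eq:growth}
 |q(\psi(\zeta))|\le\exp(Cc(q)|\zeta|)\qquad(|\zeta|\le1/2).
\end{equation}

A translate of $q$ can have much larger cost than $q$, so we prove continuity with a
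truncated translation. Fix a closed ball $B\subseteq\inte S$. Let $\xi,\xi'$ lie in
the concentric ball of half the radius, with $\tau=|\xi-\xi'|>0$ small. Let $q_0$
be admissible in \eqref{eq:H}, with $\nabla q_0(\xi')\ne0$. Put $q=T_k(q_0)$ and
$K=kc(q_0)$, so that $c(q)\le K+O(1)$ by \eqref{eq:cheb}. Since
$T_k'(\cos\vartheta)=k\sin k\vartheta/\sin\vartheta$, we can let $k\to\infty$ along a
sequence for which $\nabla q(\xi')=(k+o(k))\nabla q_0(\xi')$. Define
\[
 e=\xi'-(1-\tau)\xi,\qquad g_z(\zeta)=q((1-\tau)z+\zeta e),\qquad
 q_1(z)=\sum_{j=0}^{J}\frac{g_z^{(j)}(0)}{j!},
\]
where $J=\lceil\sqrt\tau K\rceil$. Then $|e|\le C\tau$, and $q_1$ is a real
polynomial with $\deg q_1\le\deg q$.

By \eqref{eq:star}, there is a constant $c_1\le1/2$ such that
$(1-\tau)z+\zeta e\in\Omega$ for $z\in\Omega$ and $|\zeta|\le c_1$. This point lies
in $S$ if $z\in S$ and $\zeta$ is real. We apply Cauchy's estimate on
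$|\zeta|=c_1$, and then on $|\zeta|=\sqrt\tau$ together with \eqref{eq:growth}. For
small $\tau$ and large $k$, this gives
\[
 \|q_1\|_\Omega\le2c_1^{-J}\|q\|_\Omega,\qquad
 \|q_1\|_S\le2\tau^{-J/2}e^{C\sqrt\tau K}\le e^{\tau^{1/3}K}.
\]
For $z\in B$ the same inclusions hold up to $|\zeta|=c_0/\tau$. Thus
$|g_z|\le e^{C\tau K}$ on $|\zeta|=2$, and
$|q_1(z)-g_z(1)|\le2^{-J}e^{C\tau K}$ is exponentially small in $k$. Hence
$\|q_1\|_B\le1+o(1)$, and Markov's inequality on $B$ gives
$\nabla q_1(\xi)=(1-\tau)\nabla q(\xi')+o(1)$.

Now multiply $q_1$ by
$\big(1-(z-\xi)^\top(z-\xi)/(4R^2)\big)^{\lceil\tau^{1/4}K\rceil}$. This factor is at
most $1$ on $S$ and at most $e^{-c_0\tau^{1/4}K}$ on $S\setminus B$. The product has
norm at most $1+o(1)$ on $S$, cost at most $(1+C\tau^{1/4})K$, and the same gradient
at $\xi$ as $q_1$. Let $k\to\infty$ and take the supremum over $q_0$. We obtain
\[
 (1-\tau)\,\delta(\xi',v)\le(1+C\tau^{1/4})\,\delta(\xi,v).
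\]
The roles of $\xi$ and $\xi'$ can be exchanged, so $\delta$ and $H$ are continuous.
\end{proof}

\subsection{An extremal majorant}
The function
\[
 E_1(y)=y_++\frac{\cos^2\pi y}{\pi^2}
 \Big(1-|y|\sum_{k\ge0}\big(|y|+k+\tfrac12\big)^{-2}\Big)
\]
extends to an entire function of exponential type $2\pi$. It satisfies
$0\le E_1(y)-y_+\le C/(1+y^2)$ and $\int(E_1(y)-y_+)\,dy=1/24$; see
\cite{Littmann}. (The integral follows from Poisson summation over
$\mathbb Z+\frac12$, where the integrand vanishes.) Therefore
$E(y)\coloneqq2\pi E_1(y/2\pi)$ has exponential type $1$, and
\begin{equation}\label{eq:E}
 E(y)\ge y_+,\qquad\int_\re(E(y)-y_+)\,dy=\frac{\pi^2}{6}.
\end{equation}

\section{Oscillations detected by polynomials}\label{sc:osc}

This section uses only the cost $c$ and the fact that $\Lambda\to\infty$. Consider
functions $G_N:S\to\cpx$ with $\|G_N\|_S=O(\Lambda^C)$. We call the sequence
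\emph{visible} if there are $\theta<1$ and polynomials $q_N$ such that, for large $N$,
\[
 c(q_N)\le\theta\Lambda,\qquad\deg q_N=O(\Lambda),\qquad
 \|G_N-q_N\|_S=O(\Lambda^{-\infty}).
\]
Finite sums of visible sequences are visible. So are superpositions, of total mass
$O(\Lambda^C)$, of sequences that are visible with uniform constants. These
operations add $O(\log\Lambda)$ to the cost. Multiplication by a fixed smooth
function also preserves visibility, since its Jackson approximant adds
$O(\sqrt\Lambda)$ to the cost.

\subsection{Low frequencies}
\begin{lemma}\label{lem:low}
\textup{(i)} The functions $e^{i\eta^\top\xi}$ with $|\eta|\le\Lambda/(10R)$ are
uniformly visible.

\textup{(ii)} Let $\varphi$ be real and smooth near $\xi_0\in\inte S$, with
$H(\xi_0,\nabla\varphi(\xi_0))<1$. Then $\xi_0$ has a neighborhood $U$ such that
$\chi\,E(\Lambda\varphi)$ is visible for every $\chi\in C_c^\infty(U)$.
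\end{lemma}
\begin{proof}
(i) The Taylor polynomial of degree $\lfloor\Lambda/2\rfloor$ has error at most
$(e/5)^{\Lambda/2}$ on $S$, and norm at most $e^{\Lambda/10}$ on $\Omega$.

(ii) By the description of the unit ball of $H$, there are admissible polynomials
$q_j$ and real numbers $w_j$ with
\[
 \nabla\varphi(\xi_0)=\sum_jw_j\nabla q_j(\xi_0),\qquad\sum_j|w_j|c(q_j)<1 .
\]
Linear dependencies can be eliminated without increasing the last sum. After adding
linear polynomials with $w_j=0$, we may assume that
$\nabla q_1(\xi_0),\ldots,\nabla q_p(\xi_0)$ is a basis. Then $|q_j(\xi_0)|<1$, and the
functions $\vartheta_j=\arccos q_j$ are local coordinates. Write
$|k|_c=\sum_jc(q_j)|k_j|$ for $k\in\re^p$. At $\xi_0$ we have
$\partial\varphi/\partial\vartheta_j=-w_j\sin\vartheta_j$. So there are $\theta<1$ and a
coordinate neighborhood $U\subseteq\inte S$ on which
$|\nabla_\vartheta\varphi|_c\le\theta^3$.

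Let $|\omega|\le\Lambda/\theta$. Extend $\chi e^{i\omega\varphi}$ by zero to a smooth
function of $\vartheta\in(\re/2\pi\mathbb Z)^p$, with Fourier coefficients $g_k$. If
$|k|_c>\theta\Lambda$, then $|\omega\nabla_\vartheta\varphi-k|_c\ge(1-\theta)|k|_c$.
Repeated integration by parts shows that these $g_k$ decay faster than any power of
$|k|$, uniformly in $\omega$ and $\Lambda$. Take $\chi_1\in C_c^\infty(U)$ equal to $1$
on $\supp\chi$. Then
\[
 \chi e^{i\omega\varphi}=\chi_1\sum_{|k|_c\le\theta\Lambda}g_ke^{ik^\top\vartheta}
 +O(\Lambda^{-\infty})\quad\mbox{on }S .
\]
Substitute
$e^{ik_j\vartheta_j}=T_{|k_j|}(q_j)+i\operatorname{sgn}(k_j)\sin\vartheta_j\,U_{|k_j|-1}(q_j)$.
The main term becomes a sum, over $I\subseteq\{1,\ldots,p\}$, of the fixed smooth
functions $\chi_1\prod_{j\in I}\sin\vartheta_j$ times polynomials. These polynomials
have degree $O(\Lambda)$ and size $O(\Lambda^C)$ on $S$. By \eqref{eq:cheb}, their cost
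is at most $\theta\Lambda+O(\log\Lambda)$. Hence $\chi e^{i\omega\varphi}$ is visible,
uniformly for $|\omega|\le\Lambda/\theta$.

Finally, take $\chi_2\in C_c^\infty(\re)$ equal to $1$ on $\varphi(\supp\chi)$. By the
Paley--Wiener--Schwartz theorem, the Fourier transform of $E$ is a distribution
supported in $[-1,1]$. So the Fourier transform of $\chi_2(y)E(\Lambda y)$ is
$O(\Lambda^C)$ everywhere, and it decays faster than any power of $|\omega|$ for
$|\omega|\ge\Lambda/\theta$, uniformly in $\Lambda$. Fourier inversion at
$y=\varphi(\xi)$ completes the proof.
\end{proof}

\subsection{High frequencies}
Let $\chi\in C_c^\infty(\inte S)$, and let $\varphi_N\to\varphi$ be real functions
converging in $C^\infty$ near $\supp\chi$. We call $\chi e^{i\Lambda\varphi_N}$ a
\emph{fast wave} if $H(\xi,\nabla\varphi(\xi))>1$ on $\supp\chi$.

\begin{lemma}\label{lem:high}
For every fast wave there is $\gamma<1$ such that
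\[
 \int q\,\chi e^{i\Lambda\varphi_N}\,d\xi=O(\Lambda^{-\infty}),
\]
uniformly over real polynomials with $\|q\|_{\gamma S}\le1$, $c(q)\le\Lambda/\gamma$
and $\deg q\le\Lambda^2$.
\end{lemma}
\begin{proof}
The substitution $\xi\mapsto\gamma\xi$ does not increase the cost. Replace $\Lambda$
by $\Lambda/\gamma$, $\chi$ by $\chi(\gamma\,\cdot)$ and $\varphi_N$ by
$\gamma\varphi_N(\gamma\,\cdot)$. By Lemma~\ref{lem:cont}, the new wave is fast if
$\gamma$ is close to $1$. It therefore suffices to prove the estimate with $\gamma=1$.

At each $\xi_0\in\supp\chi$ there is $v$ with $v^\top\nabla\varphi(\xi_0)=1$ and
$\delta(\xi_0,v)<1$. By a partition of unity, we may assume that $\supp\chi$ is close
to $\xi_0$. Put $Y=\chi_1v/(v^\top\nabla\varphi_N)$, where $0\le\chi_1\le1$ is a cutoff
with small support that equals $1$ near $\supp\chi$. These vector fields are bounded in
$C^\infty$. For some $\theta<1$ and all large $N$,
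\[
 Y^\top\nabla\varphi_N=1\ \mbox{ near }\supp\chi,\qquad
 \delta(\xi,Y(\xi))\le\theta^2\ \mbox{ on }\inte S .
\]
Let $\widetilde Y$ be a Jackson approximant of $Y$. For $0\le j\le\Lambda^{1/4}$, let
$\mc Q_j$ be the set of real polynomials with
\[
 \|q\|_S\le1,\qquad c(q)\le\Lambda+j\Lambda^{2/3},\qquad\deg q\le\Lambda^2+j\Lambda .
\]
If $q\in\mc Q_j$, then $|Y^\top\nabla q|\le\theta^2c(q)$ on $S$. By \eqref{eq:markov},
$\widetilde Y^\top\nabla q$ differs from $Y^\top\nabla q$ by $O(\Lambda^{-\infty})$ on
$S$. By \eqref{eq:BW}, its cost is at most $c(q)+O(\sqrt\Lambda)$. Hence
\begin{equation}\label{eq:step}
 q\in\mc Q_j\quad\Longrightarrow\quad
 \widetilde Y^\top\nabla q/(\theta\Lambda)\in\mc Q_{j+1}.
\end{equation}

For a smooth function $g$ supported in $\supp\chi$, put
$A_j(g)=\sup_{q\in\mc Q_j}|\int qge^{i\Lambda\varphi_N}|$. The divergence theorem gives
\[
 i\Lambda\int qg\,e^{i\Lambda\varphi_N}
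 =-\int(Y^\top\nabla q)\,g\,e^{i\Lambda\varphi_N}-\int q\dive(gY)\,e^{i\Lambda\varphi_N}.
\]
By \eqref{eq:step}, uniformly for $g$ in a bounded subset of $C^\infty$,
\[
 A_j(g)\le\theta A_{j+1}(g)+\Lambda^{-1}A_j(\dive(gY))+O(\Lambda^{-\infty}).
\]
The numbers $A_j(g)$ are bounded and nondecreasing in $j$. Iterate
$J=\lceil\log^2\Lambda\rceil$ times. Since $\theta^J=O(\Lambda^{-\infty})$, we get
\[
 A_j(g)\le\frac{A_{j+J}(\dive(gY))}{(1-\theta)\Lambda}+O(\Lambda^{-\infty}).
\]
For any fixed $k$, applying this $k$ times gives $A_0(\chi)=O(\Lambda^{-k})$.
\end{proof}

\section{The sampled ambiguity set}\label{sc:sample}

\subsection{Widths of the moment intervals}
Let $\hat\mu$ be the empirical measure. Let $y_\alpha$ and $\hat y_\alpha$ be the
moments of $\mu_0$ and $\hat\mu$. Each $\hat y_\alpha$ is a convex combination of two
half-sample averages, so $\hat\mu\in\mc M$. Define
\[
 w_\alpha\coloneqq\min\{\bar u_\alpha-\hat y_\alpha,\ \hat y_\alpha-\bar l_\alpha\},\qquad
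 \eps_N\coloneqq L^{-4p}N^{-1/2},\qquad S'\coloneqq(1-L^{-1/2})S .
\]

\begin{lemma}\label{lem:sample}
With probability tending to one, all of the following hold.
\begin{enumerate}
\item[(a)] $|\bar l_\alpha-y_\alpha|,\ |\bar u_\alpha-y_\alpha|\le LN^{-1/2}M_\alpha$
for $1\le|\alpha|\le L^2$.
\item[(b)] $w_\alpha\ge\eps_NM_\alpha$ for $1\le|\alpha|\le L^2$.
\item[(c)] $w_\alpha\ge2(1-L^{-1/2})^{|\alpha|}M_\alpha$ for all $|\alpha|>L^2$.
\item[(d)] For $A\in\{S,S'\}$ and every Lipschitz function $G$ on $A$,
\[
 \Big|\int_AG\,d(\hat\mu-\mu_0)\Big|\le CN^{-1/(2p+4)}\big(\|G\|_A+\operatorname{Lip}G\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Hoeffding's inequality and a union bound over $O(L^{2p})$
indices. For (d), partition $A$ by a grid of mesh $N^{-1/(2p+4)}$. With probability
tending to one, $|\hat\mu-\mu_0|\le LN^{-1/2}$ on each of the $O(N^{p/(2p+4)})$ cells.
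Approximating $G$ by a constant on each cell gives (d).

Let $W_\alpha$ be the difference between the averages of $\xi^\alpha$ over the first
subset and over its complement. Then $w_\alpha\ge|W_\alpha|/3$. We use the following
fact. For $0<\tau<1$, the set $S$ contains an axis-parallel cube of side
$\tau\varrho$ on which
\begin{equation}\label{eq:cube}
 |\xi^\alpha|\ge(1-\tau)^{|\alpha|}M_\alpha .
\end{equation}
Indeed, take $(1-\tau)\xi^*+\tau Q$, where $\xi^*$ maximizes $|\xi^\alpha|$ on $S$, and
$Q$ is the part of $[-\varrho,\varrho]^p$ in an orthant containing $\xi^*$.

(b) By \eqref{eq:cube} with $\tau=1/(2|\alpha|)$, we have $|\xi^\alpha|\ge M_\alpha/2$
with probability at least $c_0L^{-2p}$. On $S/4$ we have $|\xi^\alpha|\le M_\alpha/4$.
So the standard deviation of $\xi^\alpha$ is at least $c_0L^{-p}M_\alpha$. Given the
subsets, $W_\alpha$ is a sum of $N$ independent centered terms of size
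$O(M_\alpha/N)$. The Berry--Esseen theorem yields
\[
 \mathbb P(|W_\alpha|\le3\eps_NM_\alpha)\le CL^p(\eps_N\sqrt N+N^{-1/2})\le CL^{-3p}.
\]
A union bound proves (b).

(c) Let $\tau=L^{-1/2}$. With probability tending to one, every cell of a grid of mesh
$\tau\varrho/4$ that lies in $S$ contains a sample. By \eqref{eq:cube}, for every
$\alpha$ there is then an index $i$ with
$|(\xi^{(i)})^\alpha|\ge A_\alpha\coloneqq(1-\tau/2)^{|\alpha|}M_\alpha$.

Fix $i$ and $\alpha$, and condition on the subsets and on the other samples. The event
$|W_\alpha|<6(1-\tau)^{|\alpha|}M_\alpha$ confines $(\xi^{(i)})^\alpha$ to an interval
$I$ of length at most $12N(1-\tau)^{|\alpha|}M_\alpha$. On each ray from the origin,
$\xi^\alpha$ is monotone. Its derivative along the ray has modulus at least
$A_\alpha/R$ at points of $S$ where $|\xi^\alpha|\ge A_\alpha$. Polar coordinates give
\[
 \mu_0\{|\xi^\alpha|\ge A_\alpha,\ \xi^\alpha\in I\}\le C|I|/A_\alpha
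 \le CNe^{-\tau|\alpha|/2}.
\]
The sum of these bounds over $i$ and over $|\alpha|>L^2$ is at most
$Ce^{4L}\sum_{k>L^2}k^pe^{-k/(2\sqrt L)}$, which tends to zero.
\end{proof}

We call a sequence of data sets, indexed by infinitely many $N$, \emph{regular} if it
satisfies (a)--(d). A limit that holds along every regular sequence holds in
probability. Up to the end of Section~\ref{sc:main} we fix a regular sequence, so the
arguments are deterministic. Nothing else about the intervals is used. For instance,
the results also hold for the Hoeffding-type intervals
$\hat y_\alpha\pm\frac12LN^{-1/2}M_\alpha$.

\subsection{What the ambiguity set fixes and what it allows}
\begin{lemma}\label{lem:fix}
If $G_N$ is visible, then
$\sup_{\mu\in\mc M}|\E_\mu[G_N]-\E_{\mu_0}[G_N]|=O(\Lambda^{-\infty})$. In particular,
every sequence of measures $\mu_N\in\mc M$ converges weakly to $\mu_0$.
\end{lemma}
\begin{proof}
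Let $q_N$ be as in the definition. If $\beta_1>0$, then
$\deg q_N\le(\theta+o(1))d$. If $\beta_1=0$, then $\deg q_N=O(\Lambda)=o(d)$. So
$\deg q_N\le\min\{d,L^2\}$ for large $N$. If $\beta_2>0$, then
$\log\|q_N\|_\Omega\le(\theta+o(1))L$. If $\beta_2=0$, the same bound follows from
\eqref{eq:BW}, because $\Lambda=o(L)$. By (a) and \eqref{eq:coef},
\[
 |\E_\mu[q_N]-\E_{\mu_0}[q_N]|\le C\Lambda^p\|q_N\|_\Omega Le^{-L}=O(\Lambda^{-\infty}).
\]
The last assertion holds because fixed polynomials are visible.
\end{proof}

\begin{lemma}\label{lem:allow}
Let $u_N$ be a real sum of a fixed number of fast waves, with $f+u_N\ge c_0>0$ on $S$.
For large $N$ there is $\mu_N\in\mc M$ such that
\[
 \E_{\mu_N}[F]=\E_{\mu_0}[F]+\int Fu_N\,d\xi+O(\Lambda^{-3}),
\]
uniformly over functions with $\|F\|_S+\operatorname{Lip}F\le1$.
\end{lemma}
\begin{proof}
Let $D=\min\{d,\lfloor L^2\rfloor\}$, so that $D\le\Lambda^2$. For large $N$, the
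support of $u_N$ lies in $S'$. We claim that every real polynomial of degree at most
$D$ satisfies
\begin{equation}\label{eq:dual}
 \Big|\int qu_N\Big|\le\Lambda^{-3}\int_{S'}|q|+\eps_N\sum_{\alpha\ne0}|q_\alpha|M_\alpha .
\end{equation}
Normalize $q$ so that the larger of $\|q\|_{S'}$ and the last term is $1$. By
\eqref{eq:markov}, the right side is at least $c_1\Lambda^{-4p-3}$. By \eqref{eq:coef},
$\|q\|_\Omega\le1+1/\eps_N$, and so $c(q)\le(1+o(1))\Lambda$. Also $S'$ eventually
contains $\gamma S$ for each $\gamma<1$. By Lemma~\ref{lem:high}, the left side is
$O(\Lambda^{-\infty})$. This proves the claim.

By \eqref{eq:dual} and the Hahn--Banach theorem, there are a function $g$ on $S'$ with
$|g|\le\Lambda^{-3}$ and numbers $e_\alpha$ such that
\[
 \int_{S'}\xi^\alpha(u_N-g)=e_\alpha,\qquad e_0=0,\qquad
 |e_\alpha|\le\eps_NM_\alpha\qquad(|\alpha|\le D).
\]

The true law need not belong to $\mc M$, so we perturb $\hat\mu$ instead. Let $v$ be
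the polynomial of degree at most $D$ with
$\int_{S'}qv=\int_{S'}q\,d(\hat\mu-\mu_0)$ whenever $\deg q\le D$. Taking $q=v$ and
using \eqref{eq:markov} and (d), we get
\[
 \|v\|_{S'}^2\le CD^{2p}\int_{S'}v^2\le CD^{2p+2}N^{-1/(2p+4)}\|v\|_{S'}.
\]
Thus $\|v\|_{S'}=O(\Lambda^{-\infty})$. Define
\[
 \mu_N\coloneqq\hat\mu|_{S\setminus S'}+(f+v+u_N-g)\mathbf 1_{S'}\,d\xi .
\]
This measure is nonnegative for large $N$, and its moments are
$\hat y_\alpha+e_\alpha$ for $|\alpha|\le D$. So it is a probability measure, and by (b)
it satisfies the constraints of order at most $D$. It agrees with $\hat\mu$ outside
$S'$, so all its moments differ from $\hat y_\alpha$ by at most
$2(1-L^{-1/2})^{|\alpha|}M_\alpha$. By (c), it satisfies the remaining constraints. The
formula for $\E_{\mu_N}[F]$ follows from (d).
\end{proof}

\section{Asymptotics of the portfolio DRO problem}\label{sc:main}

\subsection{Worst-case expectations}
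Let $F$ be a maximum of finitely many polynomials $F^{(j)}$. Let $\Gamma$ be the set
of points $\xi\in\inte S$ near which
\begin{equation}\label{eq:kink}
 F=G+h_+,\qquad\mbox{with polynomials $G,h$ such that } h(\xi)=0,\ \nabla h(\xi)\ne0 .
\end{equation}
On $\Gamma$, the vector $\pm\nabla h$ is the jump of $\nabla F$, so it does not depend
on the representation. Define
\[
 \Theta(F)\coloneqq\int_\Gamma\frac{H(\xi,\nabla h)^2}{|\nabla h|}\,f\,d\sigma,\qquad
 \gap_N(F)\coloneqq\sup_{\mu\in\mc M}\E_\mu[F]-\E_{\mu_0}[F].
\]
The integral is finite, since its integrand is bounded and $\Gamma$ lies in a bounded
semialgebraic set of dimension at most $p-1$.

\begin{theorem}\label{thm:gap}
Along every regular sequence,
\[
 \lim\Lambda^2\gap_N(F)=\frac{\pi^2}{6}\,\Theta(F).
\]
Moreover, let $F_N$ be uniformly bounded and uniformly Lipschitz on $S$. Suppose each
point of $\Gamma$ has a neighborhood on which $F_N=G_N+(h_N)_+$ for large $N$, where
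$G_N\to G$ and $h_N\to h$ in $C^\infty$ and $G,h$ are as in \eqref{eq:kink}. Then
$\liminf\Lambda^2\gap_N(F_N)\ge\frac{\pi^2}{6}\Theta(F)$.
\end{theorem}
\begin{proof}
\emph{Step 1: a rough majorant.} Multiply all $F^{(j)}$ by a nonnegative smooth cutoff
equal to $1$ near $S$. Then $F$ is Lipschitz with compact support, and $F+A|\xi|^2$ is
convex for some $A$. Let $\nu\ge0$ be the distributional Laplacian of this convex
function. Take a radial Schwartz function $K\ge0$ with integral $1$, whose Fourier
transform is supported in $|\eta|\le1/(10R)$. Set
\[
 \widetilde F_\Lambda(\xi)\coloneqq\int\Big(F(\xi-y/\Lambda)+A|y|^2/\Lambda^2\Big)K(y)\,dy .
\]
Jensen's inequality gives $\widetilde F_\Lambda\ge F$. By Lemma~\ref{lem:low}(i),
$\widetilde F_\Lambda$ is visible. For $\chi\in C_c^\infty(\re^p)$, move the convolution
onto $\chi$ and use Taylor's formula. This gives
\begin{equation}\label{eq:rough}
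 \Lambda^2\int\chi\,(\widetilde F_\Lambda-F)\,d\xi\longrightarrow
 \frac12\int y_1^2K(y)\,dy\cdot\int\chi\,d\nu .
\end{equation}

\emph{Step 2: the exceptional set.} Let $S_0$ be the set of points of $S$ near which
$F|_S$ is a polynomial. The set $\Sigma=S\setminus(S_0\cup\Gamma)$ is compact. We show
that $\nu(\Sigma)=0$. Take a semialgebraic stratification of $\re^p$ compatible with $S$
and with the signs of the original polynomials $F^{(i)}-F^{(j)}$ and
$|\nabla F^{(i)}-\nabla F^{(j)}|^2$. Open strata in $S$ lie in $S_0$. Since $F$ is
Lipschitz, small balls of radius $\tau$ have $\nu$-measure $O(\tau^{p-1})$. So strata
of dimension at most $p-2$ are $\nu$-null.

Near a point of a $(p-1)$-dimensional stratum in $S$, the function $F$ equals some
$F^{(i)}$ on one side and some $F^{(j)}$ on the other. If only one side lies in $S$, the
point is in $S_0$. If both sides do and the two gradients differ, it is in $\Gamma$.
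Otherwise the gradients agree along the stratum. Then $F$ is $C^{1,1}$ nearby, and
$\nu$ does not charge the stratum there. Hence $\nu(\Sigma)=0$.

\emph{Step 3: the upper bound.} Fix a small $\eps>0$. We cover $S$ by open sets, each
carrying a majorant of $F|_S$. On an open set $O\supseteq\Sigma$ with $\nu(O)<\eps$, use
$\widetilde F_\Lambda$. Near a point of $S_0$, use the polynomial that equals $F$. Near
$\xi_0\in\Gamma$, use
\[
 G+\frac{E(\Lambda\tau h)}{\Lambda\tau},\qquad
 \tau=\frac{1-\eps}{H(\xi_0,\nabla h(\xi_0))}.
\]
Take this last neighborhood so small that Lemma~\ref{lem:low}(ii) applies to $\tau h$,
and that $\tau H(\xi,\nabla h)\ge1-2\eps$ on it. For smooth $\chi\ge0$ supported there,
the coarea formula and \eqref{eq:E} give
\begin{align*}
 \lim\Lambda^2\int\chi\Big(\frac{E(\Lambda\tau h)}{\Lambda\tau}-h_+\Big)f\,d\xi
 &=\frac{\pi^2}{6\tau^2}\int_\Gamma\frac{\chi f}{|\nabla h|}\,d\sigma\\
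 &\le\frac{\pi^2}{6(1-2\eps)^2}\int_\Gamma\chi\,\frac{H(\xi,\nabla h)^2}{|\nabla h|}\,f\,d\sigma .
\end{align*}
Glue the majorants with a finite smooth partition of unity on $S$. The result is a
visible sequence of majorants of $F$ on $S$. By Lemma~\ref{lem:fix} and
\eqref{eq:rough},
\[
 \limsup\Lambda^2\gap_N(F)\le\frac{\pi^2}{6(1-2\eps)^2}\Theta(F)+C\eps,
\]
where $C$ does not depend on $\eps$. Let $\eps\to0$.

\emph{Step 4: the lower bound.} Fix a small $\eps>0$, an integer $J$ and a compact set
$\Gamma'\subseteq\Gamma$. Cover $\Gamma'$ by finitely many small balls
$B_j\subseteq\inte S$, on which $F=G_j+(h_j)_+$ and $F_N=G_{j,N}+(h_{j,N})_+$. By
continuity of $H$, we can arrange that
\[
 1<\tau_jH(\xi,\nabla h_j)<1+\eps\quad\mbox{on }B_j
\]
for some constants $\tau_j$. Choose nonnegative $\chi_j\in C_c^\infty(B_j)$ whose sum
is at most $(1-\eps)f$ on $S$ and at least $(1-2\eps)f$ on $\Gamma'$. Define
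\[
 u_N\coloneqq\sum_j\chi_j\sum_{0<|k|\le J}(-1)^k\Big(1-\frac{|k|}{J+1}\Big)
 e^{ik\Lambda\tau_jh_{j,N}} .
\]
Every term is a fast wave. The inner sum is a shifted Fej\'er kernel minus $1$, so
$f+u_N\ge\eps f$. By Lemma~\ref{lem:allow},
$\gap_N(F_N)\ge\int F_Nu_N-O(\Lambda^{-3})$.

The smooth parts $G_{j,N}$ contribute $O(\Lambda^{-\infty})$ to this integral. For the
other parts, the coarea formula and integration by parts give, as $|\omega|\to\infty$,
\[
 \int\chi_j\,(h_{j,N})_+e^{i\omega h_{j,N}}\,d\xi
 =-\frac1{\omega^2}\int_{\{h_{j,N}=0\}}\frac{\chi_j}{|\nabla h_{j,N}|}\,d\sigma
 +O(|\omega|^{-3}),
\]
uniformly in $N$. Therefore
\[
 \lim\Lambda^2\int F_Nu_N
 =2\sum_{k=1}^J\frac{(-1)^{k+1}}{k^2}\Big(1-\frac k{J+1}\Big)\cdot
 \sum_j\frac1{\tau_j^2}\int_\Gamma\frac{\chi_j}{|\nabla h|}\,d\sigma .
\]
The first factor tends to $\pi^2/6$ as $J\to\infty$. The second is at least
\[
 \frac{1-2\eps}{(1+\eps)^2}\int_{\Gamma'}\frac{H(\xi,\nabla h)^2}{|\nabla h|}\,f\,d\sigma .
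\]
Let $J\to\infty$ and $\eps\to0$, and let $\Gamma'$ exhaust $\Gamma$. This proves the
second assertion. The case $F_N=F$ completes the first.
\end{proof}

\subsection{Optimal values and optimal portfolios}
Write $F_{x,t}=l(-r_x-t)$. The true and the robust shortfall risks are
\[
 \rho(x)=\min\{t:\E_{\mu_0}[F_{x,t}]\le\lambda\},\qquad
 \rho_N(x)=\min\Big\{t:\sup_{\mu\in\mc M}\E_\mu[F_{x,t}]\le\lambda\Big\}.
\]
Both constraint functions are convex and nonincreasing in $t$. They tend to $+\infty$
as $t\to-\infty$ and to $\inf l<\lambda$ as $t\to+\infty$, so they take the value
$\lambda$ exactly once. Also $\rho$ and $\rho_N$ are Lipschitz with constant
$\max_S|r|$. We have $t^*=\min_X\rho$ and $t_N=\min_X\rho_N$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, suppose $r_x$ is nonconstant for each $x\in X^*$.
Then the function $P$ in \eqref{eq:price} attains its minimum on $X^*$, and
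\[
 \Lambda^2(t_N-t^*)\longrightarrow\frac{\pi^2}{6}\min_{x\in X^*}P(x)
 \quad\mbox{in probability}.
\]
If $x_N$ is optimal for \eqref{eq:DRO}, then $\Lambda^2(\rho(x_N)-t^*)$ and the
distance from $x_N$ to $\operatorname{argmin}_{X^*}P$ tend to zero in probability.
\end{theorem}
\begin{proof}
Work along a regular sequence. Let $x_N\to x$ in $X$, with $r_x$ nonconstant. Put
$F=F_{x,\rho(x)}$ and $F_N=F_{x_N,\rho(x_N)}$. The set where $-r_x-\rho(x)$ equals some
$b_j$ is closed and $\mu_0$-null. The number
$D_x=\E_{\mu_0}[l'(-r_x-\rho(x))]$ is positive, since the constraint function is convex
and takes values below $\lambda$. By \eqref{eq:loss}, the set $\Gamma$ of $F$ is the
disjoint union of the $\Gamma_j(x)$, with $h=a_j(-r_x-\rho(x)-b_j)$ near $\Gamma_j(x)$.
Thus $\Theta(F)=D_xP(x)$, and $F_N$ satisfies the hypothesis of Theorem~\ref{thm:gap}.

Fix $y\in\re$. The functions $\Lambda^2(F_{x_N,\rho(x_N)+y/\Lambda^2}-F_N)$ are
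uniformly bounded. Off the null set above, they converge locally uniformly to
$-y\,l'(-r_x-\rho(x))$. By the weak convergence in Lemma~\ref{lem:fix}, their
expectations tend to $-yD_x$ uniformly over $\mc M$. Since $\E_{\mu_0}[F_N]=\lambda$,
\[
 \Lambda^2\Big(\sup_{\mu\in\mc M}\E_\mu[F_{x_N,\rho(x_N)+y/\Lambda^2}]-\lambda\Big)
 =\Lambda^2\gap_N(F_N)-yD_x+o(1).
\]
The sign of the left side decides whether $\rho_N(x_N)$ exceeds
$\rho(x_N)+y/\Lambda^2$. Theorem~\ref{thm:gap} now gives
\begin{gather}
 \liminf\Lambda^2(\rho_N(x_N)-\rho(x_N))\ge\frac{\pi^2}6P(x),\label{eq:linf}\\
 \lim\Lambda^2(\rho_N(x)-\rho(x))=\frac{\pi^2}6P(x).\label{eq:lim}
\end{gather}
By \eqref{eq:lim}, $\limsup\Lambda^2(t_N-t^*)\le\frac{\pi^2}6\inf_{X^*}P$.

Now let $x_N$ be optimal, and pass to any subsequence with $x_N\to x$. Weak convergence
and the common Lipschitz bound imply that $\rho_N\to\rho$ uniformly. Hence $x\in X^*$.
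We have
\[
 \Lambda^2(t_N-t^*)=\Lambda^2(\rho_N(x_N)-\rho(x_N))+\Lambda^2(\rho(x_N)-t^*),
\]
and the last term is nonnegative. Compare \eqref{eq:linf} with the upper bound. It
follows that $P(x)=\inf_{X^*}P$, that the last term tends to zero, and that the left
side tends to $\frac{\pi^2}6P(x)$. Every subsequence has such a convergent
subsequence, so the theorem follows.
\end{proof}

Thus the model selects a portfolio whose true regret is of smaller order than
$\Lambda^{-2}$, and overstates its risk by the amount in \eqref{eq:main}. Among the
truly optimal portfolios, it prefers those that minimize $P$.

\begin{cor}\label{cor:barrier}
Suppose that for each $x\in X^*$ some $\Gamma_j(x)$ is nonempty. Let $P_\infty$ be the
function \eqref{eq:price} for $(\beta_1,\beta_2)=(0,1)$, and write $t_N(d)$ for the
value of \eqref{eq:DRO} at order $d$. Then, in probability,
\[
 \log^2N\cdot\min_{1\le d\le\infty}\big(t_N(d)-t^*\big)\longrightarrow
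 \frac{2\pi^2}{3}\min_{x\in X^*}P_\infty(x)>0 .
\]
\end{cor}
\begin{proof}
The value $t_N(d)$ is nonincreasing in $d$. Apply Theorem~\ref{thm:main} with
$d=\infty$. The minimum is attained, and $P_\infty>0$ on $X^*$.
\end{proof}

\section{Explicit constants and examples}\label{sc:ex}

Put $\ell\coloneqq\lim L/d=\beta_1/\beta_2\in[0,\infty]$ and
$\ell_0\coloneqq\log(1+\sqrt2)$.

\begin{prop}\label{prop:ball}
For the unit ball and the cube, $H(\xi,\eta)$ is given by
\[
\begin{array}{c|c|c}
 & S=\{|\xi|\le1\} & S=[-1,1]^p\\ \hline
 \ell\ge\ell_0 & \beta_1\big(|\eta|^2-(\xi^\top\eta)^2\big)^{1/2}
 & \beta_1\sum_i(1-\xi_i^2)^{1/2}|\eta_i|\\[1mm]
 \ell=0 & \frac\pi4(1-|\xi|^2)^{1/2}\big(|\eta|^2-(\xi^\top\eta)^2\big)^{1/2}
 & \frac\pi4\sum_i(1-\xi_i^2)|\eta_i|
\end{array}
\]
\end{prop}
\begin{proof}
Here $\Omega$ is the closed complex ball or polydisc. Let $S^\circ$ be the polar of
$S$. Then $|w^\top z|\le1$ for $w\in S^\circ$ and $z\in\Omega$.

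Let $\ell\ge\ell_0$. For a centrally symmetric convex body and $\|q\|_S\le1$, the
inequality of Sarantopoulos and Baran \cite{Baran,Sar} (see \cite[Section~3]{BLMR})
states that
\[
 |v^\top\nabla q(\xi)|\le\deg q\cdot\delta_0(\xi,v),\qquad
 \delta_0(\xi,v)\coloneqq\max_{w\in S^\circ}\frac{|w^\top v|}{\sqrt{1-(w^\top\xi)^2}}.
\]
So $\delta\le\delta_0/\beta_1$. Conversely, $T_k(w^\top z)$ is bounded by
$e^{k\ell_0}$ on $\Omega$, so its cost is $\beta_1k+O(1)$. For a dense set of
$w\in S^\circ$ we have $\limsup_k|\sin(k\arccos w^\top\xi)|=1$. Hence
$\delta=\delta_0/\beta_1$, and dualizing gives the first row.

Let $\ell=0$. There is a real M\"obius automorphism $\Psi$ of $\Omega$, holomorphic
near $\Omega$, with $\Psi(S)=S$ and $\Psi(\xi)=0$. For $v\neq0$, put $v'=\Psi'(\xi)v$,
and let $k_0=w^\top v'$ be maximal over $w\in S^\circ$. Apply \eqref{eq:disc2} to the
real disc $\zeta\mapsto\Psi^{-1}(\zeta v'/k_0)$. This gives $\delta(\xi,v)\le4k_0/\pi$.

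Conversely, let $0<\theta<1$ and $K>0$. The function
$\sin(K\artanh(\theta w^\top\Psi))$ is bounded by $1$ on $S$ and by $e^{\pi K/4}$ on
$\Omega$. Its derivative at $\xi$ in the direction $v$ is $K\theta k_0$. Its Taylor
polynomials are real and converge uniformly near $\Omega$. Letting $K\to\infty$ and
$\theta\to1$ gives $\delta(\xi,v)=4k_0/\pi$. Finally,
\[
 k_0^2=\frac{|v|^2}{1-|\xi|^2}+\frac{(\xi^\top v)^2}{(1-|\xi|^2)^2}
 \quad\mbox{for the ball},\qquad
 k_0=\max_i\frac{|v_i|}{1-\xi_i^2}\quad\mbox{for the cube}.
\]
Dualizing gives the second row.
\end{proof}

For the ball, $k_0$ is the Klein metric of hyperbolic space. If $X^*=\{x\}$, $r_x$ is
nonconstant and $d/\log N\to\infty$, then $(t_N-t^*)\log^2N$ converges in probability to
\[
 \frac{\pi^4}{24\,\E_{\mu_0}[l'(-r_x-t^*)]}\sum_{j=1}^ma_j\int_{\Gamma_j(x)}
 (1-|\xi|^2)\,\frac{|\nabla r_x|^2-(\xi^\top\nabla r_x)^2}{|\nabla r_x|}\,f\,d\sigma .
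\]
For a single factor we can also treat the range between the two rows.

\begin{theorem}\label{thm:one}
Let $S=[-1,1]$ and $0<\ell<\ell_0$. Define $\kappa\in(0,1)$ by
\begin{equation}\label{eq:kappa}
 \int_0^{\pi/2}\Big(\frac{1-\sqrt{1-\kappa^2\sin^2\phi}}{2}\Big)^{1/2}
 \frac{d\phi}{\sin\phi}=\ell .
\end{equation}
Then $H(\xi,\eta)=\beta_1|\eta|/\omega_\kappa(\xi)$, where
\[
 \omega_\kappa(\xi)^2=\frac{2\kappa^2}
 {(1-\xi^2)\big(1-\xi^2+\sqrt{(1-\xi^2)^2+4\kappa^2\xi^2}\big)}.
\]
\end{theorem}
\begin{proof}
The integral in \eqref{eq:kappa} increases from $0$ to $\ell_0$ as $\kappa$ goes from
$0$ to $1$, so $\kappa$ is well defined. Let $A$ be the union of the two arcs
$\{e^{i\phi}:|\sin\phi|\ge\kappa\}$. On $\cpx\setminus(S\cup A)$, define
\[
 Q(z)=\frac{\sqrt{(1-z^2)^2+4\kappa^2z^2}}{1-z^2},\qquad
 g=\sqrt{\frac{1-Q}2},\qquad u(z)=\operatorname{Re}\int_1^zg(\zeta)\frac{d\zeta}\zeta .
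\]
The first root is cut along $A$ and is positive on $\re$. If $Q^2\ge1$, then
$z/(1-z^2)$ is real, and so $z$ is real. Hence $Q\in[1,\infty)$ only on $S$, and we can
take for $g$ the principal root, with $\operatorname{Re}g>0$ and $g(\infty)=1$.

On both sides of $S$, the function $g$ is imaginary. On the unit circle,
$Q^2=1-\kappa^2/\sin^2\phi$, so $g$ is real on both sides of $A$. Thus
$\operatorname{Re}(g\,d\zeta/\zeta)$ vanishes along all three slits. Consequently $u$ is
single valued, extends continuously to $\cpx$, and is constant on each slit. We have
$u=0$ on $S$ and $u=\log|z|+O(1)$ at infinity. The substitution $\zeta=i\tan(\phi/2)$
shows that $u(\pm i)$ is the integral in \eqref{eq:kappa}, so $u=\ell$ on $A$.

The radial derivative of $u$ is $\operatorname{Re}g/|z|$, so $u\ge0$. This derivative
jumps upward across $A$, because $Q\ge0$ on the inner side and $Q\le0$ on the outer
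side. Hence $u$ is subharmonic on $\cpx$. On the four open arcs between $\pm1$ and $A$,
the function $Q$ is imaginary and nonzero, so $\operatorname{Im}g\ne0$ and $u$ is
monotone there. Therefore $u\le\ell$ on the unit circle, and hence on the disc
$\Omega$. The normal derivative of $u$ at $\xi\in(-1,1)$ is
$|g(\xi)/\xi|=\omega_\kappa(\xi)$ from either side.

Let $q$ be admissible in \eqref{eq:H}. The maximum principle on
$\cpx\setminus(S\cup A)$ gives $V\circ q\le(c(q)/\beta_1)u$. Taking normal derivatives,
we obtain $\delta(\xi,1)\le\omega_\kappa(\xi)/\beta_1$.

For the converse, note that the Riesz measure of $u$ has mass $1$, and has density
$\omega_\kappa/\pi$ on $S$. Let $q_k$ be a real polynomial of degree $k+O(1)$ whose zeros
are the consecutive $1/k$-quantiles of this measure on each slit. We use the principle
of descent and the lower envelope theorem \cite[Section~I.6]{ST}. After scaling $q_k$,
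they give $\limsup k^{-1}\log\|q_k\|_\Omega\le\ell$, and
$k^{-1}\log\|q_k\|_I\to0$ for every nondegenerate interval $I\subseteq S$.

Fix $\xi\in(-1,1)$ and $\eps>0$. Multiply $q_k$ by
$(1-(z-\xi)^2/4)^{\lfloor\eps k\rfloor}$, and normalize the product $\tilde q_k$ so that
$\tilde q_k(\xi_k)=\|\tilde q_k\|_S=1$ at some $\xi_k\in S$. Then $\xi_k\to\xi$, and
$c(\tilde q_k)\le(\beta_1+C\eps)k$ for large $k$. By the Bernstein--Walsh inequality, a
subsequence of $\tilde q_k(\xi_k+y/k)$ converges to a real entire function $G$ of
exponential type, with $|G|\le G(0)=1$ on $\re$. By Hurwitz's theorem, its zeros are
simple and form an arithmetic progression of step $\pi/\omega_\kappa(\xi)$. Hadamard's
factorization forces $G(y)=\cos(\omega_\kappa(\xi)y)$. Thus
$|\tilde q_k'|/k\to\omega_\kappa(\xi)$ at suitable points tending to $\xi$. By
Lemma~\ref{lem:cont}, $\delta(\xi,1)\ge\omega_\kappa(\xi)/(\beta_1+C\eps)$. Let
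$\eps\to0$.
\end{proof}

For $\kappa<1$ we have $\omega_\kappa<\omega_1=(1-\xi^2)^{-1/2}$. So the threshold
$\ell_0$ in Proposition~\ref{prop:ball} cannot be lowered.

\begin{example}
Let $\xi$ be uniform on $[-1,1]$. Take one asset with return $\xi$, the loss
$l(Z)=Z_+$ and $\lambda=1/4$. Then $t^*=0$ and $P=H(0,1)^2$. Put
$d_0=\log N/(2\ell_0)\approx0.567\log N$. In probability,
\[
 t_N\sim\left\{\begin{array}{ll}
 \pi^2/(6d^2)&\mbox{if }\lim d/d_0\le1,\\[1mm]
 \pi^2/(6\kappa^2d^2)&\mbox{if }1<\lim d/d_0<\infty,\\[1mm]
 \pi^4/(24\log^2N)&\mbox{if }d/d_0\to\infty .
 \end{array}\right.
\]
The ratio of the value at $d=\infty$ to the value at $d\sim d_0$ tends to
$(\pi/4\ell_0)^2\approx0.79$. All moments of order above $d_0$ together remove only
about a fifth of the error.
\end{example}

The logarithmic barrier comes from bounding the monomials one at a time, as the last
result shows. The following change keeps the moment constraints linear.

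\begin{prop}\label{prop:repair}
In \eqref{eq:ambi} and in the definition of its bounds, replace the monomials by a basis
of the polynomials of degree at most $d$ that is orthonormal in $L^2(S)$. If
$d=\lceil N^{1/(p+4)}\rceil$, then $t_N-t^*=O(N^{-2/(p+4)})$ in probability.
\end{prop}
\begin{proof}
Let $x\in X^*$ and $F=F_{x,t^*}$. Apply Step~1 of the proof of Theorem~\ref{thm:gap}
with the parameter $\Lambda$ set to $d$ and with $c(q)=\deg q$. After adding a
negligible constant, we get uniformly bounded real polynomials $q\ge F$ on $S$, of
degree at most $d$, with $\E_{\mu_0}[q-F]=O(d^{-2})$.

Let $e_k$ be the largest error among the $2s$ averages of the $k$th basis polynomial.
Since $f$ is bounded, $\E[\sum_ke_k^2]\le Cd^p/N$. The Cauchy--Schwarz inequality gives,
in probability,
\[
 \sup_{\mu\in\mc M}\E_\mu[F]\le\lambda+O(d^{-2})+\|q\|_{L^2(S)}\Big(\sum_ke_k^2\Big)^{1/2}
 =\lambda+O(N^{-2/(p+4)}).
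\]
On the other hand, $\hat\mu\in\mc M$. Hoeffding's inequality on a net of $X$ gives
$\min_{x'\in X}\E_{\hat\mu}[F_{x',t^*}]\ge\lambda-O(LN^{-1/2})$ in probability.
Finally, there is $t_1>t^*$ with $F_{x',t_1}\le\lambda-c_0$ on $S$ for all $x'\in X$.
By convexity in $t$, the two estimates give upper and lower bounds of the same orders
for $t_N-t^*$.
\end{proof}

\section{Conclusions}\label{sc:con}

We have found the leading term of the error in the shortfall risk portfolio model with
sampled moment bounds. It is an integral over the kinks of the loss, divided by
$\min\{d,\frac12\log N\}^2$. Moments of order beyond a multiple of $\log N$ improve
only the constant, while a change of polynomial basis improves the rate.
Theorem~\ref{thm:gap} applies to any objective that is a maximum of polynomials, so it
is not tied to shortfall risk.

The results are asymptotic, and we have not estimated the remainder in
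\eqref{eq:main}, which may be significant at moderate sample sizes. For tilted
ellipsoids, and for $p\ge2$ with $0<\ell<\ell_0$, we have the norm $H$ only in the
variational form \eqref{eq:H}. Closed formulas in these cases remain open, as does the
extension to supports that are nonconvex or do not contain the origin in their interior.

\end{document}
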